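\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\expect}[1]{\mathbb{E}\big\{#1\big\}}
\newcommand{\TESM}{\textsf{T-ESM}}
\newcommand{\Gap}{\mathsf{Gap}}
\newcommand{\fav}{f_{\textsf{av}}}
\newcommand{\cg}{c_{\textsf{grid}}}
\newcommand{\cc}{c_{\textsf{char}}}
\newcommand{\cd}{c_{\textsf{dis}}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\allowdisplaybreaks

\begin{document}
\title{Competitive Optimality Gaps for Demand Response\\ with Logarithmically Larger Energy Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a power consumer who manages a flexible load, a renewable source and a finite energy storage device while trading with the grid. Huang, Walrand and Ramchandran showed that, for i.i.d.\ or finite-state Markov inputs, capacity $O(1/\epsilon)$ brings the average cost within $O(\epsilon)$ of the optimum. We prove a bound that holds for every exogenous input sequence and adapts to it. Let $\Gamma(b)$ be the optimality gap, relative to unlimited storage, of a clairvoyant controller with capacity $b$. Fix $\gamma>0$ and put $K=(e^\gamma-1)/\gamma$. For convex disutility, bounded prices, a grid that can carry the load, and an initial reserve of one slot's discharge, our algorithm, Terraced Energy Storage Management (\TESM), has expected gap at most $K\Gamma(b)+\epsilon$ with capacity $(2b/\gamma)\ln(1/\epsilon)+O(b+1)$. In the worst case this capacity is \emph{necessary up to the additive $O(b+1)$ term}, even for a known finite-state Markov input. \TESM\ uses no statistics, solves two convex programs in six variables per slot, and also keeps the earlier guarantees for i.i.d.\ and Markov inputs.
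\end{abstract}

\section{Introduction}
Energy storage lets a consumer move cheap or renewable energy to the hours in which it is most valuable, and demand response lets consumption adjust to what is available. Capacity is expensive, however. A control scheme should therefore be judged by how much capacity it needs to come close to the best possible cost.

We examine this question in the model of Huang, Walrand and Ramchandran \cite{hwr}. In each slot a user observes the prices, the renewable supply and the current disutility function, and then decides how much to consume, buy, store and sell. The \emph{optimality gap} of a policy is the excess of its average cost over the cost attainable with unlimited storage. The \textsf{DR-ESM} algorithm of \cite{hwr} has gap $O(1/C)$ with capacity $C$ when the input is i.i.d.\ or a finite-state Markov chain.

Two difficulties remain. Prices and weather can have long memory and need not be stationary. Also, the capacity that is really needed varies greatly between inputs, while the bound $O(1/C)$ does not improve on easy ones. We address both by comparing the gap of the algorithm with that of a clairvoyant controller on the same input.

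Earlier work falls into three groups. The Lyapunov algorithms of \cite{urgaonkar}, \cite{hwr}, \cite{qin} have gap $O(1/C)$. On arbitrary inputs, algorithms of this type come within $O(\ell/C)$ of a policy with $\ell$ slots of lookahead \cite{universal}, \cite{lidong}, so these bounds still call for capacity proportional to $1/\epsilon$. A second group obtains faster rates in related queueing and energy harvesting models under stochastic and structural assumptions. \cite{neely07} derives square-root and logarithmic tradeoffs between energy and delay. \cite{srivastava} obtains a utility loss of order $(\log C/C)^2$ with a rule based on the mean harvesting rate. \cite{lem} reduces the storage requirement for i.i.d.\ inputs with a polyhedral dual function by learning a Lagrange multiplier. A third group \cite{englert}, \cite{chau}, \cite{yang} bounds the ratio of online to offline \emph{total} purchase cost. Such a ratio does not give a small gap, since the gap can be arbitrarily small compared with the total cost. More recently, \cite{asgari} finds optimal regret rates for leaky storage against a class of policies, and \cite{stars} studies regret against hindsight for known i.i.d.\ prices with capacity proportional to the horizon. To our knowledge, none of these works bounds the gap by a multiple of the clairvoyant gap on arbitrary inputs.

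We prove such a bound and determine the capacity it requires. Throughout, the disutility is convex, prices are bounded, the grid can carry the load, and the storage starts with one slot's discharge in reserve. Write $\Gamma(b)$ for the clairvoyant gap with capacity $b$.
\begin{itemize}
\item For fixed $\gamma>0$ and $K=(e^\gamma-1)/\gamma$, \TESM\ has expected gap at most $K\Gamma(b)+\epsilon$ on every exogenous input, with capacity $(2b/\gamma)\ln(1/\epsilon)+O(b+1)$. It can at the same time keep the i.i.d.\ bound of \cite{hwr}, by devoting to it at most half of the capacity used there, plus the reserve (Theorem~\ref{thm:main}).
\item No causal policy gives the first guarantee with less capacity, apart from the $O(b+1)$ term (Theorem~\ref{thm:lower}).
\item For stationary ergodic inputs that satisfy moment and growth conditions, including inputs with long memory, the same bound gives explicit storage sizes (Theorem~\ref{thm:rates}).
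\end{itemize}
Several ingredients are borrowed. Comparison with a smaller offline device is resource augmentation \cite{sleator}. Randomly shifted geometric grids, which produce the factor $(e^\gamma-1)/\gamma$, are a standard tool \cite{kao}, \cite{goemans}. Combining a learned multiplier with queue feedback appears in \cite{olac}, \cite{lem}, \cite{lasdg}, and we learn the multiplier by online gradient ascent \cite{zinkevich}. We add a price curve with flat pieces placed geometrically around the learned multiplier, a comparison with the clairvoyant at each price level, and the matching lower bound.

Section~\ref{sec:model} gives the model. Section~\ref{sec:alg} presents and analyzes \TESM. Section~\ref{sec:lower} determines the required capacity, Section~\ref{sec:dep} treats dependent random inputs, and Section~\ref{sec:concl} concludes.

\section{System Model}\label{sec:model}
Time is slotted. At the start of slot $t$ the user sees the buying price $p(t)\in[0,p_{\max}]$, the selling price $q(t)\in[0,q_{\max}]$, the renewable energy $r(t)\in[0,r_{\max}]$ and a state $S(t)$. These form the \emph{input}. The input may be deterministic or random, but it is \emph{exogenous}: it depends neither on the user's actions nor on the user's random choices. All system constants are positive.

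\subsection{Disutility and load serving}
The state specifies a nonempty closed interval $\mathcal L(S(t))\subseteq[0,L_{\max}]$ of allowed loads and a continuous convex disutility $D(\cdot,S(t))$, bounded uniformly over states. Both are known in slot $t$, and we regard them as part of the input. The full interval gives demand response, and a single point gives load serving.

An action is a vector $a=(\tilde L,d_l,d_s,d_c,r_c,h_s)\ge0$. The load $\tilde L\in\mathcal L(S(t))$ receives $d_l$ from the grid and $d_s$ from the storage. The storage receives $d_c$ from the grid and $r_c$ from the renewable source, and $h_s$ is sold. An action is \emph{physical} if
\begin{gather}
d_l+d_c\le\cg,\qquad d_c+r_c\le\cc,\qquad d_s+h_s\le\cd,\label{eq:rates}\\
d_l+d_s=[\tilde L-r(t)]^+,\qquad r_c\le[r(t)-\tilde L]^+.\label{eq:balance}
\end{gather}
We assume $\cg\ge L_{\max}$. Since (\ref{eq:balance}) is not a convex constraint, we also use the larger compact convex set $\mathcal A_t$ in which it is replaced by $\tilde L+r_c\le r(t)+d_l+d_s$.

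\subsection{Energy storage dynamics}
With coefficients $\eta_i\le1\le\eta_e$, the net charge of an action is
\[
x(a)=\eta_i(d_c+r_c)-\eta_e(d_s+h_s)\in[-x_-,x_+],\qquad x_-\triangleq\eta_e\cd,\quad x_+\triangleq\eta_i\cc.
\]
If the user takes action $a(t)$, the energy level obeys $E(t+1)=E(t)+x(a(t))$. A policy is \emph{feasible with capacity $C$} if its actions are physical, $E(t)\le C$, and the energy-availability constraint
\[
(\textsf{EA}):\quad E(t)\ge\eta_e(d_s(t)+h_s(t))
\]
holds in every slot. We write
\[
\sigma\triangleq x_++x_-,\qquad P\triangleq\max[p_{\max},q_{\max}]/\eta_e.
\]

\subsection{Objective}
The cost of an action is $f_t(a)=D(\tilde L,S(t))+p(t)(d_l+d_c)-q(t)h_s$. Put $f(t)=f_t(a(t))$ and $\fav=\limsup_T\frac1T\sum_{t<T}\expect{f(t)}$. As in \cite{hwr}, $\fav^*$ is the infimum of $\fav$ over causal policies that are feasible with some finite capacity.

For a given input sequence, define two clairvoyant costs, both over actions $a_t\in\mathcal A_t$:
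\begin{align*}
F_T^*&=\min\Big\{\sum_{t<T}f_t(a_t):\ \sum_{t<T}x(a_t)=0\Big\},\\
F_T(b)&=\min\Big\{\sum_{t<T}f_t(a_t):\ Y(t+1)=Y(t)+x(a_t),\ \ Y(0),\dots,Y(T)\in[0,b]\Big\}.
\end{align*}
The first has unlimited storage and must end at its starting level. The second has capacity $b$ and chooses its initial level. The optimality gap of a policy and the clairvoyant gap are
\[
\Gap=\limsup_{T\to\infty}\frac1T\,\mathbb E\Big\{\sum_{t<T}f(t)-F_T^*\Big\},\qquad
\Gamma(b)=\limsup_{T\to\infty}\frac1T\,\expect{F_T(b)-F_T^*}.
\]
Every policy that is feasible with capacity $b$, causal or not, has $\Gap\ge\Gamma(b)$.

\subsection{Discussion of the model}
The constraints and costs are those of \cite{hwr}. We drop the statistical assumptions, and $\cg\ge L_{\max}$ follows from the condition $\eta_i\cg\ge\eta_eL_{\max}$ imposed there. For stationary ergodic inputs we will show that $\Gap=\fav-\fav^*$, so $\Gap$ extends the quantity bounded in \cite{hwr}.

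Our algorithm starts from a level $E(0)\ge x_-$. If the load can be shed, or if $\cg>L_{\max}$, any lower level can be raised to $x_-$ in a bounded number of slots, which leaves time averages unchanged.

\section{Algorithm Design for Arbitrary Inputs}\label{sec:alg}
Suppose that a unit of stored energy is valued at $\nu$, and define
\[
\phi_t(\nu)=\min_{a\in\mathcal A_t}\,[f_t(a)-\nu x(a)].
\]
This function is concave and $\sigma$-Lipschitz. We call the net charge of any minimizer a \emph{response} to $\nu$, and write $m_t(\nu)$ for the smallest response. The negative of a response is a supergradient of $\phi_t$. Hence responses are nondecreasing in $\nu$, are unique outside a countable set of prices, and satisfy
\begin{equation}\label{eq:int}
\phi_t(\nu_2)-\phi_t(\nu_1)=-\int_{\nu_1}^{\nu_2}m_t(\nu)\,d\nu.
\end{equation}
The first lemma shows that the relaxation is harmless and that only prices in $[0,P]$ matter.

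\begin{lemma}\label{lem:basic}
(a) Each $a\in\mathcal A_t$ can be converted explicitly into a physical action $a'$ with $f_t(a')\le f_t(a)$ and $x(a')\ge x(a)$.
(b) Some response to $0$ is nonpositive, and some response to $P$ is nonnegative. Hence projecting $\nu$ onto $[0,P]$ does not decrease $\phi_t(\nu)$. $\Diamond$
\end{lemma}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}
By the minimax theorem and Lemma~\ref{lem:basic}(b),
\begin{equation}\label{eq:dual}
F_T^*=\max_{\nu\in[0,P]}\sum_{t<T}\phi_t(\nu).
\end{equation}

\subsection{The terraced energy storage management algorithm (\TESM)}
\textsf{DR-ESM} values stored energy at a price that falls linearly with $E(t)$. We insert flat pieces of width $b$, called \emph{terraces}, into such a line. A terrace at price $\nu$ will ensure that the algorithm departs from the response to $\nu$ no more than a clairvoyant with capacity $b$ must. A relative error in the gap is acceptable, so the terrace prices can be spaced geometrically around an estimate $\mu(t)$ of the maximizer in (\ref{eq:dual}).

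The parameters are $b,\gamma,V>0$ and an integer $n\ge1$. The capacity is
\begin{equation}\label{eq:cap}
C=x_-+PV+(2n+1)b.
\end{equation}
Draw $U$ uniformly from $[0,1]$, once, and set
\[
s_0=0,\qquad s_j=e^{\gamma(j-n-1+U)}\ \ (1\le j\le n+1),\qquad \delta_j=s_{j+1}-s_j\ \ (0\le j\le n).
\]
Thus $s_n\le1\le s_{n+1}$. For a center $\mu\in[0,P]$, the terrace prices and positions are
\begin{align*}
&\nu_j=\mu+(P-\mu)s_j,\qquad \nu_{-j}=\mu-\mu s_j &&(0\le j\le n),\\
&\theta_j=x_-+V(P-\nu_j)+(n-j)b &&(-n\le j\le n).
\end{align*}
Note that $\theta_{j-1}\ge\theta_j+b$. The price curve $\Lambda_\mu$ is the continuous nonincreasing function that equals $P$ on $(-\infty,x_-]$, equals $\nu_j$ on $[\theta_j,\theta_j+b]$, equals $0$ on $[C,\infty)$, and has slope $-1/V$ elsewhere. Its integral $H_\mu(E)=\int_0^E\Lambda_\mu$ is concave and nondecreasing.

\underline{\textsf{Terraced Energy Storage Management (T-ESM)}:} Take the capacity (\ref{eq:cap}) and $\mu(0)=P/2$. In slot $t$:
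\begin{enumerate}
\item Observe $E(t)$ and the input, and solve the convex program
\begin{equation}\label{eq:prog}
\min_{a\in\mathcal A_t}\ f_t(a)-H_{\mu(t)}\big(E(t)+x(a)\big)\qquad\text{s.t.}\quad x_-\le E(t)+x(a)\le C.
\end{equation}
\item Make the solution physical by Lemma~\ref{lem:basic}(a). If the new level would exceed $C$, scale down $(d_c,r_c)$ until it equals $C$. Perform the resulting action $a(t)$.
\item Let $\mu(t+1)$ be the projection of $\mu(t)-\beta_t\,m_t(\mu(t))$ onto $[0,P]$, where $\beta_t=P/\sqrt{\sigma(C+\sigma)(t+1)}$. $\Diamond$
\end{enumerate}
Steps 1 and 3 each involve a convex program in six variables. The sequence $\mu(t)$ depends only on the input, and not on $U$ or $E(t)$. The next lemma collects the properties that we use. Put
\[
\Omega_T=P\sqrt{\sigma(C+\sigma)T},\qquad R_T=\sum_{t<T}|\mu(t+1)-\mu(t)|.
\]

\begin{lemma}\label{lem:alg}
(a) If $x_-\le E(t)\le C$, then (\ref{eq:prog}) is feasible and $a(t)$ solves it. The action $a(t)$ also minimizes the objective of (\ref{eq:prog}) over all of $\mathcal A_t$, and $x(a(t))$ is a response to $\lambda(t)\triangleq\Lambda_{\mu(t)}(E(t+1))$.

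(b) $|\Lambda_\mu(E)-\Lambda_{\mu'}(E)|\le|\mu-\mu'|$ for all $E$.

(c) $CR_T\le2\Omega_T$ and $\sum_{t<T}\phi_t(\mu(t))\ge F_T^*-\frac32\Omega_T$. $\Diamond$
\end{lemma}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

\subsection{Performance analysis of \TESM}
Our main theorem uses the constants
\[
K=\frac{e^\gamma-1}{\gamma},\qquad K_k=e^{\gamma(k-1)}K.
\]

\begin{theorem}\label{thm:main}
Suppose $x_-\le E(0)\le C$. Then \TESM\ has the following properties.

(a) On every input, $x_-\le E(t)\le C$ for all $t$, and the algorithm is feasible.

(b) For every fixed input sequence, every $T\ge1$ and every $k\in\{1,\dots,n+1\}$,
\begin{equation}\label{eq:finite}
\mathbb E\Big\{\sum_{t<T}f(t)\Big\}-F_T^*\le K_k\Big[F_T(kb)-F_T^*+\sigma Pe^{-\gamma n}\,T+4PC+10\,\Omega_T\Big],
\end{equation}
where the expectation is over $U$. Consequently, on every exogenous input,
\begin{equation}\label{eq:gap}
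\Gap\le\min_{1\le k\le n+1}K_k\big[\Gamma(kb)+\sigma Pe^{-\gamma n}\big].
\end{equation}
If $U$ is fixed at $0$, both bounds hold with $K_k$ replaced by $e^{\gamma k}$.

(c) If the input is i.i.d., then also
\begin{equation}\label{eq:iid}
\fav\le\fav^*+\frac{x_+x_-}{2V}.
\end{equation}
If it is a finite-state irreducible Markov chain, then $\fav\le\fav^*+O(1/V)$, with a constant independent of $b$, $\gamma$ and $n$. If it is stationary and ergodic, then $\Gap=\fav-\fav^*$. $\Diamond$
\end{theorem}

To compare, Theorems 1 and 2 of \cite{hwr} give the gap $B\epsilon$, where $B=(x_+^2+x_-^2)/2\ge x_+x_-$, with a capacity $C_0\ge P/\epsilon$. Taking $V=1/(2\epsilon)$ in (\ref{eq:iid}) recovers this bound and leaves at least $C_0/2-x_-$ for the terraces. Whenever this amount is positive, \TESM\ runs on the same device, meets the same bound, and satisfies (\ref{eq:gap}) in addition. By (\ref{eq:gap}) with $k=1$, if any controller reaches gap $\epsilon$ with capacity $b$, then \TESM\ reaches gap $(K+1)\epsilon$ with capacity $(2b/\gamma)\ln(1/\epsilon)+O(b+1)$.

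\textsf{DR-ESM} has no such property. Take a lossless device with $\cc=\cd=\cg=1$, no load and no renewable energy. Let $p(t)=q(t)=\bar p+(-1)^t\epsilon/4$, with $\bar p$ an interior price and $\epsilon$ small. \textsf{DR-ESM} buys one unit when the price is below $\epsilon(\theta-E(t))$, where $\theta$ is its offset, and sells one unit when the price is above that value. Started from $\epsilon(\theta-E(0))=\bar p+\epsilon/2$, it buys at every high price and sells at every low price, so its gap is $\epsilon/2$. Here $\Gamma(1)=0$, so on the same device \TESM\ with $b=\gamma=1$ has gap $e^{-\Omega(1/\epsilon)}$.

We now prove the sample path statements (a) and (b). Part (c) is proved in Appendix B.

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}(a),(b)]
Lemma~\ref{lem:alg}(a) and induction give $x_-\le E(t)\le C$. The actions are physical, and $E(t)\ge\eta_e\cd$ implies (\textsf{EA}). This proves (a).

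For (b), let $a'_t$ and $Y(t)\in[0,kb]$ attain $F_T(kb)$, and put $Z(t)=E(t)-Y(t)\in[-kb,C]$. In the first three steps we fix $t$ and write $\mu=\mu(t)$, $x=x(a(t))$ and $y=x(a'_t)$. Let $m(\nu)$ equal $m_t(\nu)$, except that $m(\lambda(t))=x$. This is a selection of responses, so it is nondecreasing and satisfies (\ref{eq:int}). Put $m^j=m(\nu_j)$.

\emph{Step 1: cost as an integral over prices.} Define
\[
g(v)=\int_\mu^P[v-m(\nu)]^+d\nu+\int_0^\mu[m(\nu)-v]^+d\nu.
\]
Since $v-m(\nu)$ is nonincreasing in $\nu$, (\ref{eq:int}) gives
\[
g(v)=\max_{\lambda\in[0,P]}\int_\mu^\lambda(v-m(\nu))\,d\nu=\max_{\lambda\in[0,P]}[\phi_t(\lambda)+\lambda v]-\mu v-\phi_t(\mu).
\]
Every action satisfies $f_t(a)\ge\phi_t(\lambda)+\lambda x(a)$, with equality for $a(t)$ at $\lambda=\lambda(t)$. Therefore
\begin{equation}\label{eq:g}
g(x)=f(t)-\mu x-\phi_t(\mu),\qquad g(y)\le f_t(a'_t)-\mu y-\phi_t(\mu).
\end{equation}
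Both integrands in $g$ are nonincreasing as $\nu$ moves away from $\mu$, and $s_{n+1}\ge1$. Hence
\begin{equation}\label{eq:upper}
g(x)\le\sum_{j=0}^n\delta_j\Big((P-\mu)[x-m^j]^++\mu[m^{-j}-x]^+\Big).
\end{equation}

\emph{Step 2: comparison at one price.} Since $x=m(\Lambda_\mu(E(t+1)))$, monotonicity gives
\begin{equation}\label{eq:terrace}
x>m^j\ \Rightarrow\ E(t+1)<\theta_j,\qquad x<m^j\ \Rightarrow\ E(t+1)>\theta_j+b.
\end{equation}
Fix $0\le j\le n$. Let $i=j-k+1\ge-n$ and $\theta'_j=\theta_{-j}-(k-1)b$. We claim that
\begin{align}
[x-m^j]^+-[y-m^i]^+&\le[\theta_j-Z(t)]^+-[\theta_j-Z(t+1)]^+,\label{eq:plus}\\
[m^{-j}-x]^+-[m^{-i}-y]^+&\le[Z(t)-\theta'_j]^+-[Z(t+1)-\theta'_j]^+.\label{eq:minus}
\end{align}
For (\ref{eq:plus}) there are two cases.
\begin{enumerate}
\item If $Z(t+1)\ge\theta_j$, then $E(t+1)\ge\theta_j$, so $x\le m^j$ by (\ref{eq:terrace}). The left side is nonpositive and the right side is nonnegative.
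\item If $Z(t+1)<\theta_j$, then $E(t+1)<\theta_j+kb\le\theta_i+b$, so $x\ge m^i$. As $m^j\ge m^i$, the left side is at most $(x-m^i)-(y-m^i)=Z(t+1)-Z(t)$, which is at most the right side.
\end{enumerate}
For (\ref{eq:minus}), if $Z(t+1)\le\theta'_j$, then $E(t+1)\le\theta_{-j}+b$ and $x\ge m^{-j}$, so the signs again settle the claim. Otherwise $E(t+1)>\theta'_j\ge\theta_{-i}$, so $x\le m^{-i}$. The left side is then at most $y-x=Z(t)-Z(t+1)$, which is at most the right side.

Now define the Lyapunov function
\[
G(\mu,Z)=\sum_{j=0}^n\delta_j\Big((P-\mu)[\theta_j-Z]^++\mu[Z-\theta'_j]^+\Big),
\]
where $\theta_j$ and $\theta'_j$ are computed from $\mu$. Combining (\ref{eq:upper}), (\ref{eq:plus}) and (\ref{eq:minus}) gives
\begin{equation}\label{eq:drift}
g(x)\le\Sigma+G(\mu,Z(t))-G(\mu,Z(t+1)),
\end{equation}
where $\Sigma=\sum_{j=0}^n\delta_j\big((P-\mu)[y-m^{j-k+1}]^++\mu[m^{-(j-k+1)}-y]^+\big)$.

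\emph{Step 3: averaging over $U$.} Let
\[
\psi(s)=(P-\mu)\big[y-m(\mu+(P-\mu)s)\big]^++\mu\big[m(\mu-\mu s)-y\big]^+.
\]
This function is nonnegative and nonincreasing, and $\int_0^1\psi=g(y)$. The terms of $\Sigma$ with $j<k$ total at most $\sigma Ps_k$. For $j\ge k$ we have $\delta_j=e^{\gamma(k-1)}\delta_{j-k+1}$. Thus
\[
\Sigma\le\sigma Ps_k+e^{\gamma(k-1)}\sum_{i=1}^n\delta_i\psi(s_i).
\]
For almost every $U$, each price that occurs in $\psi(s_i)$ with a nonzero coefficient has a unique response. So we may compute the expectation with $m_t$ in place of $m$, and then $\psi$ does not depend on $U$. Using $\delta_i=(e^\gamma-1)s_i$ and $ds_i=\gamma s_i\,dU$, we obtain
\[
\mathbb E\Big\{\sum_{i=1}^n\delta_i\psi(s_i)\Big\}=K\int_{e^{-\gamma n}}^1\psi(s)\,ds\le Kg(y),\qquad \expect{s_k}=K_ke^{-\gamma n}.
\]
It follows that
\begin{equation}\label{eq:avg}
\expect{\Sigma}\le K_k\big[g(y)+\sigma Pe^{-\gamma n}\big].
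\end{equation}

\emph{Step 4: summing over time.} We have $\theta_j+kb\le\theta_{j-k+1}+b\le C$ and $\theta'_j\ge\theta_{k-1-j}\ge0$. So both brackets in $G$ lie in $[0,C]$ when $Z\in[-kb,C]$. They are $V$-Lipschitz in $\mu$, and $PV\le C$. Hence $0\le G\le s_{n+1}PC$, and $G$ is $2Cs_{n+1}$-Lipschitz in $\mu$. With $J=C(P+R_T)$, this gives
\[
\sum_{t<T}\big[G(\mu(t),Z(t))-G(\mu(t),Z(t+1))\big]\le2s_{n+1}J,
\]
and $\expect{s_{n+1}}=K$. Since $E(t)$ and $Y(t)$ lie in $[0,C]$, summation by parts bounds each of $|\sum_t\mu(t)x(a(t))|$ and $|\sum_t\mu(t)x(a'_t)|$ by $J$.

Put $\Phi=\sum_{t<T}\phi_t(\mu(t))$. Summing (\ref{eq:drift}) and using (\ref{eq:g}), (\ref{eq:avg}) and $1\le K\le K_k$, we get
\[
\mathbb E\Big\{\sum_{t<T}f(t)\Big\}-\Phi\le K_k\big[F_T(kb)-\Phi+\sigma Pe^{-\gamma n}T+4J\big].
\]
Replacing $\Phi$ by $F_T^*$ on both sides adds $(K_k-1)(F_T^*-\Phi)$ to the right side. By Lemma~\ref{lem:alg}(c), this is at most $\frac32K_k\Omega_T$, and $J\le PC+2\Omega_T$. This proves (\ref{eq:finite}). Averaging over the input, dividing by $T$ and letting $T\to\infty$ proves (\ref{eq:gap}).

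Finally, let $U=0$. Then $s_k=e^{\gamma(k-1-n)}$ and $s_{n+1}=1$. Also $\delta_i\le e^\gamma(s_i-s_{i-1})$, so $\sum_{i=1}^n\delta_i\psi(s_i)\le e^\gamma g(y)$ because $\psi$ is nonincreasing. Steps 3 and 4 therefore hold with $e^\gamma$ in place of $K$.
\end{IEEEproof}

\section{The Required Storage Capacity}\label{sec:lower}
We next show that neither the logarithm nor its coefficient can be improved. Each $K>1$ equals $(e^\gamma-1)/\gamma$ for exactly one $\gamma>0$. Let $C^*(b,K,\epsilon)$ be the infimum of the capacities with which some feasible causal policy achieves
\begin{equation}\label{eq:comp}
\Gap\le K\Gamma(b)+\epsilon
\end{equation}
on every exogenous input. The policy may randomize and may choose its initial level.

\begin{theorem}\label{thm:lower}
Fix the system constants and $K=(e^\gamma-1)/\gamma>1$. Uniformly over $b>0$ and $0<\epsilon<1$,
\[
C^*(b,K,\epsilon)=\frac{2b}{\gamma}\ln\frac1\epsilon+O(b+1).
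\]
The upper bound is achieved by \TESM. The lower bound holds for a single irreducible, aperiodic, finite-state Markov input, chosen according to $(b,K,\epsilon)$, even if the policy knows its transition probabilities. $\Diamond$
\end{theorem}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}
In the hard input, the value of energy moves as a martingale whose distance from a central price occasionally jumps by the factor $e^\gamma$. The clairvoyant profits from every jump. A causal policy profits on average only when the value is reset to the center, and this profit is limited by its capacity. The grid prices are constant, so demand response and renewable energy alone create the difficulty.

\section{\TESM\ with Dependent System Dynamics}\label{sec:dep}
By (\ref{eq:gap}), sizing the storage reduces to estimating the offline quantity $\Gamma(b)$. We do this for stationary ergodic inputs. Let $\bar\phi(\nu)=\expect{\phi_t(\nu)}$, let $\nu^*$ maximize $\bar\phi$ on $[0,P]$, and define
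\[
\bar m(\nu)=\expect{m_t(\nu)},\qquad N_\ell(\nu)=\sum_{t<\ell}\big(m_t(\nu)-\bar m(\nu)\big).
\]
Given a capacity $C>x_-$ and a target $\epsilon\in(0,1)$, we choose the parameters without reference to the input:
\begin{equation}\label{eq:tune}
\gamma=1,\qquad n=3\lceil\ln(1/\epsilon)\rceil,\qquad PV=(2n+1)b=(C-x_-)/2.
\end{equation}

\begin{theorem}\label{thm:rates}
Suppose the input is stationary and ergodic, and $x_-\le E(0)\le C$. In each case below, for all sufficiently small $\epsilon$, \TESM\ with (\ref{eq:tune}) satisfies $\fav\le\fav^*+\epsilon$ whenever $C\ge C_\epsilon$. The hypotheses are required for all $\ell\ge1$ and $\nu\in[0,P]$, with positive constants $A$, $c$ and $\kappa$.

(a) If $\expect{|N_\ell(\nu)|^u}\le(A\ell^\alpha)^u$ for some $0<\alpha<1$ and $u>2/\alpha$, then $C_\epsilon=O\big(\epsilon^{-\alpha/(1-\alpha)}\ln(1/\epsilon)\big)$.

(b) If, in addition to the hypothesis of (a), $|\bar m(\nu)|\ge\kappa|\nu-\nu^*|$, then $C_\epsilon=O\big(\epsilon^{-\alpha/(2-2\alpha)}\ln(1/\epsilon)\big)$.

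(c) If $\Pr\{|N_\ell(\nu)|>v\}\le Ae^{-cv^2/\ell}$ for all $v>0$, and $|\bar m(\nu)|\ge\kappa$ for $\nu\ne\nu^*$, then $C_\epsilon=O(\ln(1/\epsilon))$. $\Diamond$
\end{theorem}
\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}
Stationary finite-state irreducible Markov chains, including periodic ones, satisfy the tail condition in (c), by the Poisson equation and Azuma's inequality. They therefore satisfy the moment condition with $\alpha=1/2$. The resulting orders $\epsilon^{-1/2}\ln(1/\epsilon)$ and $\ln(1/\epsilon)$ in (b) and (c) are familiar from related models \cite{neely07}, \cite{srivastava}. Here one algorithm with one tuning attains both, and it also covers long memory, where $\alpha>1/2$. We do not claim that the sizes in Theorem~\ref{thm:rates} are optimal for each individual input.

\section{Conclusion}\label{sec:concl}
We placed terraces around a learned price in the linear rule of \textsf{DR-ESM}. The resulting algorithm keeps the guarantees of \cite{hwr} and bounds its optimality gap by $K\Gamma(b)+\epsilon$ on every exogenous input. For fixed $K=(e^\gamma-1)/\gamma$, the capacity needed for this guarantee is $(2b/\gamma)\ln(1/\epsilon)$ up to an additive $O(b+1)$ term. The analysis concerns a single storage device without self-discharge.

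\section*{Appendix A -- Proofs of Lemmas \ref{lem:basic} and \ref{lem:alg}}
\begin{IEEEproof}[Proof of Lemma \ref{lem:basic}]
(a) Write $r=r(t)$, and put $v=d_l+d_s-[\tilde L-r]^+$ and $v'=\big[r_c-[r-\tilde L]^+\big]^+$. The relaxed balance constraint gives $0\le v'\le v$. Split $v=v_l+v_s$ with $0\le v_l\le d_l$ and $0\le v_s\le d_s$. Decrease $d_l$, $d_s$ and $r_c$ by $v_l$, $v_s$ and $v'$ respectively, and increase $d_c$ by $\min[v',v_l]$. Then (\ref{eq:balance}) holds. None of the sums in (\ref{eq:rates}) increases, and neither does the cost. The net charge changes by $\eta_ev_s-\eta_i[v'-v_l]^+\ge0$.

(b) At $\nu=0$, take any minimizer and set $d_c=r_c=0$. At $\nu=P$, part (a) provides a physical minimizer. Replace its entries $(d_l,d_s,d_c,h_s)$ by $(d_l+d_s,\,0,\,[d_c-d_s]^+,\,0)$. The new action is physical because $d_l+d_s\le L_{\max}\le\cg$, and its net charge is nonnegative. The cost rises by $q(t)h_s+p(t)[d_s-d_c]^+$, while the net charge rises by at least $\eta_e(h_s+[d_s-d_c]^+)$. Since $\eta_eP\ge p(t),q(t)$, the new action is again a minimizer. The last assertion follows because negatives of responses are supergradients.
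\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:alg}]
(a) Serving the residual load from the grid and leaving the storage idle is feasible in (\ref{eq:prog}). The scaling in Step 2 of the algorithm is possible because $E(t)\le C$. That step neither raises the cost nor lowers the next level below that of the solution from Step 1. As $H_{\mu(t)}$ is nondecreasing, $a(t)$ solves (\ref{eq:prog}).

Let $a$ minimize the same objective over all of $\mathcal A_t$. Since $H_{\mu(t)}$ is differentiable, the first-order condition says that $a$ minimizes $f_t-\lambda x$ with $\lambda=\Lambda_{\mu(t)}(E(t)+x(a))$. Suppose $E(t)+x(a)<x_-$, so that $\lambda=P$. By Lemma~\ref{lem:basic}(b), a convex combination of $a$ and another minimizer of $f_t-Px$ leads exactly to the level $x_-$. It has the same objective value as $a$, because $H_{\mu(t)}$ has slope $P$ on $(-\infty,x_-]$. If $E(t)+x(a)>C$, the same argument applies with price $0$ and level $C$. So the level constraint does not change the optimal value, and $a(t)$ is an unconstrained minimizer. By its first-order condition, $a(t)$ minimizes $f_t-\lambda(t)x$.

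(b) Outside $[x_-,C]$ the curve does not depend on $\mu$. Let $l_i(E)=P-(E-x_--ib)/V$ be the line that the curve follows after $i$ terraces. On $[x_-,C]$,
\[
\Lambda_\mu(E)=\max\Big[l_0(E),\ \max_{-n\le j\le n}\min[\nu_j,\,l_{n-j+1}(E)]\Big].
\]
Each $\nu_j$ is $1$-Lipschitz in $\mu$, so the same holds for $\Lambda_\mu(E)$.

(c) We have $\sigma\sum_{t<T}\beta_t\le2\Omega_T/(C+\sigma)$, which bounds $R_T$. The second claim is the estimate of \cite{zinkevich}. For $\nu\in[0,P]$, concavity and nonexpansiveness of the projection give
\[
\phi_t(\nu)-\phi_t(\mu(t))\le\frac{(\mu(t)-\nu)^2-(\mu(t+1)-\nu)^2}{2\beta_t}+\frac{\beta_t\sigma^2}{2}.
\]
Since $\beta_t$ decreases, the sum over $t<T$ is at most $P^2/(2\beta_{T-1})+\frac12\sigma^2\sum_{t<T}\beta_t\le\frac32\Omega_T$. Now use (\ref{eq:dual}).
\end{IEEEproof}

\section*{Appendix B -- Proof of Theorem \ref{thm:main}(c)}
\begin{IEEEproof}
Let $\bar\phi$ be the stationary mean of $\phi_t$, and let $\phi^*$ be its maximum over $[0,P]$. By Lemma~\ref{lem:basic}(b), this is also its maximum over $\mathbb R$. A feasible policy with capacity $C'$ satisfies $\sum_{t<T}f(t)\ge\sum_{t<T}\phi_t(\nu)-PC'$ for all $\nu\in[0,P]$. Hence $\fav^*\ge\phi^*$ in each of the three cases.

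The curve $\Lambda_\mu$ is $(1/V)$-Lipschitz, and $x^2\le x_+x_-+(x_+-x_-)x$ on $[-x_-,x_+]$. For such $x$, therefore,
\[
H_{\mu(t)}(E(t)+x)-H_{\mu(t)}(E(t))\ge\omega(t)x-\frac{x_+x_-}{2V},\qquad
\omega(t)\triangleq\Lambda_{\mu(t)}(E(t))-\frac{x_+-x_-}{2V}.
\]
By Lemma~\ref{lem:alg}(a), we may compare $a(t)$ with a minimizer of $f_t-\omega(t)x$. This gives
\[
f(t)\le\phi_t(\omega(t))+\frac{x_+x_-}{2V}+H_{\mu(t)}(E(t+1))-H_{\mu(t)}(E(t)).
\]
By Lemma~\ref{lem:alg}(b),(c), the differences of $H$ sum over $t<T$ to at most $C(P+R_T)=o(T)$.

If the input is i.i.d., then $\omega(t)$ is independent of the input in slot $t$. So $\expect{\phi_t(\omega(t))}\le\phi^*$, which proves (\ref{eq:iid}).

Let the input be a finite irreducible chain $\xi(t)$. The Poisson equation has a solution $\chi$ with
\[
\phi_t(\nu)-\bar\phi(\nu)=\chi(\nu,\xi(t))-\expect{\chi(\nu,\xi(t+1))\mid\xi(t)}.
\]
It is obtained by applying a fixed matrix to the vector of values of $\phi_t(\nu)$ over the states. Hence $\chi$ is Lipschitz in $\nu$, with a constant $M$ that depends only on the chain and $\sigma$. The sequence $\omega(t)$ is bounded and determined by the past, and $|\omega(t+1)-\omega(t)|\le\sigma/V+|\mu(t+1)-\mu(t)|$. Substituting $\nu=\omega(t)$ and telescoping gives
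\[
\sum_{t<T}\expect{\phi_t(\omega(t))}\le T\phi^*+M(\sigma T/V+R_T)+O(1).
\]
This proves the Markov bound.

Finally, let the input be stationary and ergodic. The functions $\phi_t$ are uniformly bounded and Lipschitz on $[0,P]$, so the ergodic theorem holds uniformly in $\nu$. By (\ref{eq:dual}), $\expect{F_T^*}/T\to\phi^*$, and thus $\Gap=\fav-\phi^*$. It remains to show that $\fav^*\le\phi^*$. Solving the problem that defines $F_\ell^*$ separately on consecutive blocks of $\ell$ slots needs capacity at most $2\sigma\ell$. Hence $\Gamma(2\sigma\ell)\le\expect{F_\ell^*}/\ell-\phi^*\to0$. By (\ref{eq:gap}) with $b$ and $n$ large, feasible causal policies come arbitrarily close to $\phi^*$.
\end{IEEEproof}

\section*{Appendix C -- Proof of Theorem \ref{thm:lower}}
\begin{IEEEproof}
For the upper bound, use (\ref{eq:gap}) with $k=1$, $V=1$ and $n=\max[1,\lceil\gamma^{-1}\ln(K\sigma P/\epsilon)\rceil]$.

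For the lower bound, let $\mu=p_{\max}/(2\eta_e)$. We may assume $\epsilon<\mu e^{-\gamma}$, since otherwise the leading term is $O(b)$.

\emph{Step 1: two types of slot.} Let $\ell=\lceil b/(\eta_i\min[L_{\max},r_{\max},\cc,\cd])\rceil$ and $w=b/\ell$. In every slot, $p(t)=p_{\max}$, $q(t)=0$, and any load in $[0,L_{\max}]$ is allowed. Each slot has a \emph{value} $\nu\in[0,2\mu]$ and one of two types.
\begin{itemize}
\item In a \emph{supply} slot, $r=w/\eta_i$ and $D(\tilde L)=\eta_i\nu[r-\tilde L]^+$. By storing renewable energy instead of consuming it, the user can realize any $x\in[0,w]$ at cost $\nu x$.
\item In a \emph{demand} slot, $r=0$ and $D(\tilde L)=-\nu\min[\eta_e\tilde L,w]$. By serving load from the storage, the user can realize any $x\in[-w,0]$ at cost $\nu x$.
\end{itemize}
Adding a constant to $D$ makes it nonnegative and changes no gap. For $\lambda\in[0,2\mu]$ we have $p_{\max}\ge\lambda\eta_e\ge\lambda\eta_i$, so every physical action satisfies
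\[
f_t(a)-\lambda x(a)\ge D(\tilde L)+\lambda\eta_e[\tilde L-r]^+-\lambda\eta_i[r-\tilde L]^+.
\]
Together with Lemma~\ref{lem:basic}(a) and the actions just described, this gives
\begin{equation}\label{eq:types}
\phi_t(\lambda)=-w[\lambda-\nu]^+\ \text{ in a supply slot},\qquad
\phi_t(\lambda)=-w[\nu-\lambda]^+\ \text{ in a demand slot}.
\end{equation}
Taking $\lambda=\nu$ shows that $f_t(a)\ge\nu x(a)$ for every action. A \emph{phase} consists of $\ell$ slots of one type and one value.

\emph{Step 2: a martingale.} For $z>0$ define
\[
\rho(z)=\min\big[1,\sqrt{\epsilon/z}\,\big],\qquad \pi(z)=\frac{\rho(z)}{e^\gamma-1+\rho(z)}\ge e^{-\gamma}\rho(z).
\]
Start from $z_0=\epsilon$. With probability $\pi(z_i)$ let $z_{i+1}=e^\gamma z_i$, which we call a \emph{jump}. Otherwise let $z_{i+1}=(1-\rho(z_i))z_i$. Stop at the first index $\tau'$ with $z_{\tau'}=0$ or $z_{\tau'}>\mu e^{-\gamma}$. This is a martingale with values in $[0,\mu]$.

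Condition on $z_i=z$ and put $Q=z_{i+1}/z$, so that $\expect Q=1$. The drift of $\sqrt{z_i/\epsilon}$ equals $-\frac12\sqrt{z/\epsilon}\;\expect{(\sqrt Q-1)^2}$. It is never positive. For $z\ge\epsilon$, the jump alone makes it at most $-\frac12(1-e^{-\gamma/2})^2$. From $z<\epsilon$, the process moves to $0$ with probability $1-e^{-\gamma}$. Counting the two kinds of step separately gives
\[
\expect{\tau'}\le\bar\tau\triangleq2(1-e^{-\gamma/2})^{-2}+(1-e^{-\gamma})^{-1}.
\]
Let $\Psi(z)=z\ln(z/\epsilon)$, with $\Psi(0)=0$. Since $\expect{z_{\tau'}}=\epsilon$, we have $\expect{\Psi(z_{\tau'})}\ge\epsilon[\ln(\mu/\epsilon)-\gamma]$. By bounded convergence, there is an integer $M\ge1$ such that $\tau=\min[\tau',M]$ satisfies
\[
\expect{\Psi(z_\tau)}\ge\epsilon[\ln(\mu/\epsilon)-\gamma-1].
\]
Now $\gamma e^\gamma-e^\gamma+1=\gamma(e^\gamma-K)$ and $(1-\rho)\ln(1-\rho)+\rho\le\rho^2$. So the drift of $\Psi$ at $z$ is
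\[
z\,\expect{Q\ln Q-Q+1}\le\gamma(e^\gamma-K)\pi(z)z+z\rho(z)^2\le\gamma(e^\gamma-K)\pi(z)z+\epsilon.
\]
Writing $W=\expect{\sum_{i<\tau}\pi(z_i)z_i}$, we conclude that
\begin{equation}\label{eq:W}
(e^\gamma-K)W\ge\frac\epsilon\gamma\big[\ln(\mu/\epsilon)-\gamma-1-\bar\tau\big].
\end{equation}

\emph{Step 3: the input.} The input is a sequence of independent cycles. A cycle opens with a supply phase and a demand phase of value $\mu$, followed with probability $1/2$ by one more supply slot of value $\mu$. A uniform sign $\zeta\in\{+1,-1\}$ is then drawn. For $i=0,\dots,\tau-1$, the following takes place.
\begin{enumerate}
\item There is a phase of value $\mu+\zeta z_i$. It is a supply phase if $\zeta=+1$ and a demand phase if $\zeta=-1$.
\item After this phase, $z_{i+1}$ is drawn. If it is a jump, a phase of the opposite type with value $\mu+\zeta z_{i+1}$ follows.
\end{enumerate}
Let $S(t)$ record the position in the current cycle and the draws made in it so far. Cycles have bounded length, so this is a finite irreducible Markov chain. The optional slot makes it aperiodic. The mean cycle length is at most $\ell(3+2\bar\tau)$.

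\emph{Step 4: three sums over a cycle.} By (\ref{eq:types}), $\phi_t(\mu)$ vanishes except in the phases of opposite type that follow jumps. Each such phase contributes $-be^\gamma z_i$. So the sum of $\phi_t(\mu)$ over a cycle has mean $-e^\gamma bW$.

Consider the following clairvoyant schedule $a'_t$ with capacity $b$. In the opening it empties the storage if $\zeta=+1$ and fills it if $\zeta=-1$. It trades $b$ units in the phase before each jump, reverses that trade in the next phase, and has zero net charge otherwise. The opening contributes nothing to $\sum_t[f_t(a'_t)-\mu x(a'_t)]$, and a jump from $z_i$ contributes $-b(e^\gamma-1)z_i$. So this sum has mean $-(e^\gamma-1)bW$.

Now take any feasible causal policy with capacity $C$. Let $E_0$ be its level when $\zeta$ is drawn, $E_i$ its level when $z_i$ is drawn, and $E_{\tau+1}$ its level at the end of the cycle. Since $f_t(a)\ge\nu x(a)$,
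\[
\sum_t\big[f(t)-\mu x(a(t))\big]\ge\zeta\sum_{i=0}^{\tau}z_i(E_{i+1}-E_i)
=\zeta z_\tau E_{\tau+1}-\zeta\epsilon E_0-\zeta\sum_{i=1}^{\tau}E_i(z_i-z_{i-1}).
\]
Condition on everything before the cycle. The last two terms have mean zero, because each level is fixed before the corresponding draw. The first term is at least $-Cz_\tau\mathbf 1\{\zeta=-1\}$, whose mean is $-C\epsilon/2$.

\emph{Step 5: conclusion.} Define
\[
X(t)=\big[f(t)-\mu x(a(t))\big]-K\big[f_t(a'_t)-\mu x(a'_t)\big]+(K-1)\phi_t(\mu)-\epsilon.
\]
By Step 4, its sum over a cycle has conditional mean at least $(e^\gamma-K)bW-C\epsilon/2-\epsilon\ell(3+2\bar\tau)$. By (\ref{eq:W}), this is a positive constant whenever
\begin{equation}\label{eq:small}
C<\frac{2b}{\gamma}\big[\ln(\mu/\epsilon)-\gamma-1-\bar\tau\big]-2\ell(3+2\bar\tau).
\end{equation}
Cycles have bounded length and $X(t)$ is bounded. The strong law for bounded martingale differences and Fatou's lemma then give $\liminf_T\frac1T\sum_{t<T}\expect{X(t)}>0$. On the other hand, (\ref{eq:dual}) and $F_T(b)\le\sum_{t<T}f_t(a'_t)$ give
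\[
\sum_{t<T}f(t)-F_T^*\ge K\big[F_T(b)-F_T^*\big]+\epsilon T+\sum_{t<T}X(t)-\mu(C+Kb).
\]
So (\ref{eq:comp}) fails under (\ref{eq:small}). Since $\ell=O(b+1)$ and $\bar\tau$ depends only on $\gamma$, the theorem follows.
\end{IEEEproof}

\section*{Appendix D -- Proof of Theorem \ref{thm:rates}}
\begin{IEEEproof}
We start from the Lagrangian dual of the offline problem; see \cite{cruise} for this approach to deterministic storage control. Attach a multiplier $\lambda_t$ to the constraint $Y(t+1)-Y(t)-x(a_t)=0$, and set $\lambda_{-1}=\lambda_T=0$. The minimax theorem gives
\[
F_T(b)=\sup_{\lambda_0,\dots,\lambda_{T-1}}\Big\{\sum_{t<T}\phi_t(\lambda_t)-b\sum_{t=0}^{T}[\lambda_t-\lambda_{t-1}]^+\Big\}.
\]
By Lemma~\ref{lem:basic}(b), projecting the multipliers onto $[0,P]$ does not decrease this expression. For multipliers in $[0,P]$,
\begin{align*}
\phi_t(\lambda_t)-\phi_t(\nu^*)&=-\int_{\nu^*}^P\mathbf 1\{\lambda_t>\nu\}\,m_t(\nu)\,d\nu+\int_0^{\nu^*}\mathbf 1\{\lambda_t\le\nu\}\,m_t(\nu)\,d\nu,\\
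\sum_t[\lambda_t-\lambda_{t-1}]^+&=\int_0^P\#\{t:\lambda_{t-1}\le\nu<\lambda_t\}\,d\nu.
\end{align*}
The count in the last integral equals the number of maximal runs of slots with $\lambda_t>\nu$. It is also at least the number of maximal runs in $[0,T)$ with $\lambda_t\le\nu$, minus one. Moreover $\bar m(\nu)(\nu-\nu^*)\ge0$, since $-\bar m(\nu)$ is a supergradient of $\bar\phi$.

Write $\Delta=|\bar m(\nu)|$ and $N_I=\sum_{t\in I}(m_t(\nu)-\bar m(\nu))$. Using $F_T^*\ge\sum_{t<T}\phi_t(\nu^*)$, we obtain
\begin{equation}\label{eq:runs}
F_T(b)-F_T^*\le bP+\int_0^P\max_{\mathcal I}\sum_{I\in\mathcal I}\big[|N_I|-\Delta|I|-b\big]^+d\nu,
\end{equation}
where $\mathcal I$ ranges over families of disjoint intervals of slots in $[0,T)$.

\emph{Cases (a) and (b).} For $\ell$ a power of two, let $M_\ell=\max_{I\subseteq[0,4\ell)}|N_I|$. Every such interval is a disjoint union of dyadic intervals, with at most two of each length. Since $\alpha>1/u$,
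\[
\expect{M_\ell^u}^{1/u}\le2\sum_{\ell'=1,2,4,\dots,4\ell}(4\ell/\ell')^{1/u}A(\ell')^\alpha=O(\ell^\alpha).
\]
For $\ell\le T$, cover $[0,T)$ by at most $2T/\ell$ blocks of length $\ell$. At most one member of $\mathcal I$ with length in $[\ell,2\ell)$ starts in a given block, and it ends within $4\ell$ slots of the start of that block. Stationarity and (\ref{eq:runs}) give
\[
\Gamma(b)\le2\int_0^P\sum_{\ell=1,2,4,\dots}\frac1\ell\,\expect{[M_\ell-\Delta\ell-b]^+}\,d\nu.
\]
Because $[M-v]^+\le\min[M,v^{1-u}M^u]$, the summand is
\[
O\big(\min\big[\ell^{\alpha-1},\ \ell^{u\alpha-1}(b+\Delta\ell)^{1-u}\big]\big).
\]
Put $\delta=b^{-(1-\alpha)/\alpha}$. Splitting the sum into two geometric series at $\ell=b^{1/\alpha}$ bounds it by $O(\delta)$. If $\Delta>0$, using only the second expression and splitting at $\ell=b/\Delta$ bounds it by $O(\delta(\delta/\Delta)^{u\alpha-1})$. Hence $\Gamma(b)=O(\delta)$ in case (a). In case (b), $\Delta\ge\kappa|\nu-\nu^*|$ and $u\alpha-1>1$, so integrating the smaller of the two bounds gives $\Gamma(b)=O(\delta^2)$.

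With (\ref{eq:tune}) and $k=1$, the bound (\ref{eq:gap}) gives $\Gap\le2\Gamma(b)+2\sigma P\epsilon^3$. For small $\epsilon$, this is at most $\epsilon$ once $b$ exceeds a constant times $\epsilon^{-\alpha/(1-\alpha)}$ in case (a), or $\epsilon^{-\alpha/(2-2\alpha)}$ in case (b). Since $C=x_-+2(2n+1)b$, the stated sizes follow.

\emph{Case (c).} Bound the maximum in (\ref{eq:runs}) by the sum over all intervals. As $|N_\ell|\le\sigma\ell$,
\[
\Gamma(b)\le P\sum_{\ell\ge1}\sigma\ell Ae^{-c(\kappa\ell+b)^2/\ell}=O(e^{-2c\kappa b}).
\]
Apply (\ref{eq:gap}) with $k=n/3=\lceil\ln(1/\epsilon)\rceil$. If $b\ge3/(2c\kappa)$, then
\[
\Gap\le e^k\big[\Gamma(kb)+\sigma Pe^{-3k}\big]=O(e^{-2k})=O(\epsilon^2).
\]
This requires only a capacity of order $\ln(1/\epsilon)$. In all three cases $\Gap=\fav-\fav^*$ by Theorem~\ref{thm:main}(c).
\end{IEEEproof}

\end{document}
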